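# Steepest-Descent Transformation Cannot Reach the Easiest Density from an Unbounded Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformation-kernel density estimation transforms the data to reduce the roughness of their density, and the least rough density is Terrell's triweight. We ask whether iterated transformation reaches it. Each step is the best increasing transformation under a penalty on mean squared displacement, and the initial density has finite variance and a square integrable second derivative. For every fixed step size, the iterates converge to the triweight. In the steepest-descent limit of vanishing steps, they fail to do so whenever the initial support is unbounded: the roughness stays above Terrell's bound, and every long-time limit has split into pieces. The limiting dynamics is a rescaled sixth-order thin-film equation. Its solutions obtained in this way can therefore approach the Smyth–Hill solution only from compactly supported data, in contrast with the fourth-order equation. All results concern population densities.

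*Keywords and Phrases:* Iterated transformation; maximal smoothing; Smyth–Hill solution; thin-film equation; Wasserstein gradient flow

## 1. INTRODUCTION

How hard a density $f$ is to estimate by a kernel estimator with a global bandwidth is measured by the scale-free functional
$$G(f)=\sigma(f)R(f'')^{1/5},\qquad R(\psi)=\int\psi^2,$$
where $\sigma(f)$ is the standard deviation. Wand, Marron and Ruppert (1991) transformed the data by the member of a parametric family that minimizes $G$. Yang (2000) showed that the minimizing parameter can be estimated at the root-$n$ rate, and Yang and Marron (1999) obtained further gains by iterating the procedure. The gains are bounded: by Terrell (1990), $G$ is minimized, up to location and scale, by the triweight density
$$f_*(x)=\frac{(a^2-x^2)_+^3}{720},\qquad a^7=\frac{1575}{2}.$$

This paper asks whether iteration attains Terrell's bound when the choice of family is no restriction. We fix location and scale by using the target function
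$$L(f)=\tfrac12R(f'')+\tfrac12\int x^2f,$$
whose minimum over affine images of $f$ is a constant times $G(f)^{10/7}$. Throughout, $f_0$ is a density with $L(f_0)<\infty$. Given a step size $\tau>0$, put $f^0=f_0$. If $Y$ has density $f^{k-1}$, let $f^k$ be the density of $g(Y)$, where $g$ minimizes
$$L(f_{g(Y)})+\frac1{2\tau}E\{g(Y)-Y\}^2 \tag{1.1}$$
over all nondecreasing transformations. Equivalently, $f^k$ minimizes $L(\cdot)+W^2(\cdot,f^{k-1})/(2\tau)$, where the Wasserstein distance $W$ is the $L^2(0,1)$ distance between quantile functions. This is the scheme of Jordan, Kinderlehrer and Otto (1998). The minimizer exists by lower semicontinuity and is unique by strict convexity.

As $\tau\to0$, the data move with velocity $v=-f^{(5)}-x$. Since $f$ may vanish, a weak formulation is needed. Put
$$Q_\eta(f)=\tfrac52\int (f'')^2\eta'-\tfrac52\int (f')^2\eta'''+\tfrac12\int f^2\eta^{(5)}.$$
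A *descent path* is a weakly continuous family of densities $f_t$, $t\ge0$, starting at $f_0$, with a velocity $v_t$ such that:

- A1: $\partial_tf+(fv)'=0$ in distributions;
- A2: $L(f_t)+\int_s^t\!\int fv^2\le L(f_s)$ for $s=0$ and almost every $s>0$, and for all $t\ge s$;
- A3: for almost every $t$, $\int f(v+x)\eta=Q_\eta(f)$ for all $\eta\in C_c^\infty$;
- A4: for almost every $t$, $f\in H^3_{\rm loc}$ and, for all $\eta\in C_c^\infty$,
$$\int f'''\{\eta(\eta f)'\}''\le-\int\eta(\eta f)'(v+x).$$

Condition A4 is a local entropy inequality. It follows from A3, with equality, when $f$ is smooth and positive. All four conditions hold for the limits of (1.1).

Section 2 states the main results. Section 3 relates them to thin-film equations and to earlier work on those equations. Section 4 contains the proofs.

## 2. FIXED AND VANISHING STEPS

Integration by parts gives, for every density $f$ with $L(f)<\infty$,
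$$L(f)-L(f_*)=\tfrac12R(f''-f_*'')+\frac{a^3}{15}\{f(-a)+f(a)\}+\int_{|x|>a}\Big(\frac{x^2}2-\frac{a^2}{10}\Big)f. \tag{2.1}$$
This recovers Terrell's bound. With a fixed step size, the bound is always reached in the limit.

**THEOREM 1** *For every $\tau>0$, $f^k\to f_*$ in $H^2$ and $G(f^k)\to G(f_*)$ as $k\to\infty$.*

**PROPOSITION 2.1** *Every sequence $\tau\to0$ has a subsequence along which $f^{\lceil t/\tau\rceil}\to f_t$ uniformly in $x$ for each $t$, where $(f_t)$ is a descent path.*

The main result is that the conclusion of Theorem 1 does not survive this limit.

**THEOREM 2** *If the support of $f_0$ is unbounded, then every descent path from $f_0$ satisfies*
$$\liminf_{t\to\infty}G(f_t)>G(f_*),\qquad \liminf_{t\to\infty}\int|f_t-f_*|>0.$$
*The path is relatively compact in $L^1$, and each of its limit points as $t\to\infty$ vanishes at some point that has positive mass on both sides.*

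Thus steepest descent splits the normal density, and every normal mixture, into pieces. No tail is light enough to prevent this, and the limits $k\to\infty$ and $\tau\to0$ do not commute. Theorem 2 is derived from the following rigidity statement.

**THEOREM 3** *Suppose that a descent path satisfies $L(f_t)\to L(f_*)$. Then $f_0$ has compact support. Moreover, after a finite time $f_t$ is positive exactly on a bounded interval and is a classical solution up to the ends of that interval, and $\sup_x|f_t-f_*|=O(e^{-t/2})$.*

Such paths exist: every descent path that starts from a sufficiently smooth and small transformation of $f_*$ converges (see Lemma 4.4).

The obstruction is visible in (2.1). The middle term charges $f$ to first order for being positive at $\pm a$. A density close to $f_*$ is therefore pressed to zero near these points, and the mass outside cannot flow in. The difficulty is that this mass may be far smaller than $L(f_t)-L(f_*)$, so that the motion of the main part might still absorb it. We exclude this by comparing $f_t$ with a sequence of smooth solutions, halving the discrepancy over successive time intervals of finite total length.

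We do not estimate the size of the gap in Theorem 2 or classify the compactly supported densities that converge. Sampling error and particular parametric families are not treated.

## 3. THE SIXTH-ORDER THIN-FILM EQUATION

Put $r=(1+7s)^{1/7}$ and $U(s,x)=r^{-1}f_{\log r}(x/r)$. By A1 and A3, $U$ is a weak solution of
$$\partial_sU=(UU^{(5)})'. \tag{3.1}$$
This is steepest descent for $R(U'')/2$ alone, so the second moment in $L$ only rescales the path. The density $f_*$ corresponds to the self-similar solution $U_*$ of Smyth and Hill (1988). Proposition 2.1 and Theorem 2 give the following.

**COROLLARY 3.1** *For every density $f_0$ with $L(f_0)<\infty$, equation (3.1) has a solution that corresponds to a descent path from $f_0$. If $f_0$ has unbounded support, every such solution satisfies $\liminf_{s\to\infty}\int|U-U_*|>0$.*

Weak solutions of higher-order thin-film equations were constructed by Bernis and Friedman (1990), and by Lisini (2020) through a scheme of type (1.1). Flitton and King (2004) studied the sixth-order equation by formal and numerical methods. Segatti and Vázquez (2020) obtained self-similar solutions for fractional equations.

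The closest earlier results concern the fourth-order equation, in which $R(f')$ replaces $R(f'')$. There the Smyth–Hill solution attracts solutions from all densities of finite energy and variance [Carrillo and Toscani (2002); Matthes, McCann and Savaré (2009)]. Corollary 3.1 shows that the sixth-order analogue is false, although $f_*$ is still the unique minimizer and is linearly stable. At fourth order, the counterpart of (2.1) has no boundary term.

## 4. PROOFS

Several methods below are borrowed. The construction of paths follows Ambrosio, Gigli and Savaré (2008), cited as AGS. Perturbing a self-similar solution in transformed coordinates is in the spirit of Seis (2018). Lemma 4.4 uses the relative entropy method of Dafermos (1979). Lemma 4.8 uses Stampacchia's iteration, as Dal Passo, Giacomelli and Grün (2001) did for thin films.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. On unit intervals and half-lines we use $\|f\|_{H^2}\lesssim\|f''\|_{L^2}+\|f\|_{L^1}$ and the Gagliardo–Nirenberg inequalities
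$$\|f\|_{H^1}\lesssim\|f\|_{H^2}^{3/5}\|f\|_{L^1}^{2/5},\qquad \|f\|_{H^2}\lesssim\|f\|_{H^3}^{5/7}\|f\|_{L^1}^{2/7}.\tag{4.1}$$
On a set where $L$ is bounded, weak convergence implies uniform and $L^1$ convergence.

A pair $(f,v)$ is *admissible* if $L(f)+\int fv^2<\infty$ and the relations in A3 and A4 hold. By truncation, A3 then extends to all $\eta\in C^5$ whose derivatives of orders 1 to 5 are bounded. A time $s$ is *regular* if it is allowed in A2 and $(f_s,v_s)$ is admissible. Almost every time is regular.

Fix an even smooth convex function $\varphi$ that vanishes on $[-2a,2a]$, with $0\le\varphi'(x)\le x$ for $x\ge0$ and $\varphi'(x)=x$ for $x\ge3a$.

**LEMMA 4.1** *(i) For an admissible pair, $f^{(5)}=-v-x$ on $\{f>0\}$, and*
$$S:=\tfrac52(f'')^2-\tfrac52\{(f')^2\}''+\tfrac12(f^2)^{(4)}=-\int_{-\infty}^xf(v+y)\,dy=\int_x^\infty f(v+y)\,dy.\tag{4.2}$$
*On $\{f>0\}$ we have $S=ff^{(4)}-f'f'''+\frac12(f'')^2$.*

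*(ii) For $0\le f\in H^2$, put $f'/\sqrt f=0$ where $f=0$. Then $\|(f')^2/f\|_{L^2}\lesssim\|f''\|_{L^2}$, and $f\mapsto f'/\sqrt f$ is continuous from $H^2$ to $L^2_{\rm loc}$.*

*Proof* (i) For compactly supported $\eta$, $Q_\eta(f)=-\int f'''(f\eta)''$. By approximation we may take $\eta=\chi/f$ with $\chi\in C_c^\infty(\{f>0\})$, which gives the first claim. Next, A3 says that $S'=-f(v+x)$. The constants of integration vanish because $S$ is a sum of derivatives of integrable functions. The last formula follows by expansion.

(ii) The inequality is due to Lions and Villani (1995). If $f'(x)\ne0$, Taylor's formula and nonnegativity at distance $r=2f(x)/|f'(x)|$ give
$$\frac{f'(x)^2}{f(x)}=\frac{2|f'(x)|}r\le\frac4r\int_{x-r}^{x+r}|f''|.\tag{4.3}$$
The maximal inequality yields the bound.

Let $f_n\to f$ in $H^2$. On $\{f>0\}$ the quotients converge pointwise. Almost every zero of $f$ is a Lebesgue point of $f''$ with $f''=0$. At such points, apply (4.3) to $f_n$, using the middle expression when $r\ge r_0$ and the last when $r<r_0$. The maximal function of $f_n''-f''$ tends to zero in $L^2$. Letting $n\to\infty$ and then $r_0\to0$ shows that $(f_n')^2/f_n\to0$ locally in measure on $\{f=0\}$. The $L^2$ bound supplies uniform integrability. Q.E.D.

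**LEMMA 4.2** *Let $(f,v)$ be admissible, let $0<\rho\le1$, and let $V^*$ be the $\rho$-neighbourhood of a set $V$. Put $N=\|f\|^2_{H^2(V^*)}+\int_{V^*}f(v+x)^2$.*

*(i) If $V$ is a unit interval, $\|f\|^2_{H^3(V)}\lesssim\rho^{-6}(N+N^{3/4})$.*

*(ii) If $V$ is a half-line and $N\lesssim1$, then $\|f\|^2_{H^2(V)}\lesssim\rho^{-5}N^{15/28}(\int_Vf)^{4/7}$.*

*(iii) If $(f_n,v_n)$ are admissible and $L(f_n)+\int f_nv_n^2$ is bounded, then $(f_n)$ is relatively compact in $H^2$. If also $\int f_nv_n^2\to0$, a subsequence converges in $H^2$ and in $W$ to a density $f\in C^2$ that satisfies A3 with $v=0$. This density has mean zero and $\sigma(f)^2=\frac52R(f'')$.*

*Proof* Take $\eta=\chi^3$ in A4, where $0\le\chi\le1$ is a cutoff at scale $\rho$, equal to 1 on $V$ and supported in $V^*$. The first three derivatives of $\eta^2$ are divisible by $\eta$. Hence the left side of A4 is at least $\frac12\int\eta^2(f''')^2-C\rho^{-6}N$. By Lemma 4.1(ii) applied to $\eta f$, the right side is at most
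$$N^{1/2}\Big(\int\frac{\{(\eta f)'\}^2}{\eta f}\Big)^{1/2}\lesssim\rho^{-1}N^{3/4}.$$
This proves (i). For (ii), combine (i) with (4.1) on unit intervals and sum by Hölder's inequality, noting that $15/28+4/7>1$.

Compactness in (iii) follows from (i), (ii) and tightness. The limit lies in $H^3_{\rm loc}$ and satisfies A3 with $v=0$. Taking $\eta=1$ and $\eta=x$, for both $f_n$ and $f$, gives the moment identities and convergence of second moments. The latter gives convergence in $W$. Q.E.D.

*Proof of Proposition 2.1* Let $f$ result from one step of any size $r$. Let $X$ and $X^-$ be the new and old quantile functions, and define $v$ by $v(X)=(X-X^-)/r$. We first show that $(f,v)$ is admissible.

Let $f_{\epsilon}$ be the image of $f$ under the time-$\epsilon$ flow of $\eta\in C_c^\infty$. By a change of variables, $\epsilon\mapsto R(f_\epsilon'')$ is smooth, with derivative $-2Q_\eta(f)$ at 0. Minimality of $f$ gives A3.

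Now compare $f$ with the mixture $\bar f_\epsilon=(f_\epsilon+f_{-\epsilon})/2$. As a curve in $\epsilon$, it has flux $\eta(f_\epsilon-f_{-\epsilon})/2$. Its squared speed in $W$ is therefore at most $\int\eta^2(\sqrt{f_\epsilon}-\sqrt{f_{-\epsilon}})^2$, which is $O(\epsilon^2)$ by Lemma 4.1(ii). So its quantile function satisfies $\|\bar X_\epsilon-X\|_{L^2}=O(\epsilon^2)$. Testing with smooth functions of $X$ shows that
$$\epsilon^{-2}(\bar X_\epsilon-X)\to-\{\eta(\eta f)'/(2f)\}(X)\quad\text{weakly in }L^2(0,1).$$
Hence the second-moment and penalty terms together change by $-\frac12\epsilon^2\int\eta(\eta f)'(v+x)+o(\epsilon^2)$. Also,
$$R(\bar f_\epsilon'')=\tfrac12\{R(f_\epsilon'')+R(f_{-\epsilon}'')\}-\tfrac14R(f_\epsilon''-f_{-\epsilon}'').$$
Minimality forces the last term to be $O(\epsilon^2)$. Taking $\eta=1$ on a given interval shows that $f\in H^3_{\rm loc}$. It follows that $\epsilon^{-2}\{R(\bar f_\epsilon'')-R(f'')\}$ converges to a quadratic form in $f$ that is continuous in $H^3_{\rm loc}$. Evaluation on smooth $f$ identifies the form as $-\int f'''\{\eta(\eta f)'\}''$. Minimality now gives A4.

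For $t\in((k-1)\tau,k\tau]$, let $(f^\tau_t,v^\tau_t)$ be the $k$th pair. Let $(\tilde f^\tau_t,\tilde v^\tau_t)$ result from a step of size $t-(k-1)\tau$ from $f^{k-1}$. De Giorgi's identity (AGS, Theorem 3.1.4) states that
$$L(f^{k-1})-L(f^k)=\frac12\int_{(k-1)\tau}^{k\tau}\!\int\{f^\tau(v^\tau)^2+\tilde f^\tau(\tilde v^\tau)^2\}.\tag{4.4}$$
Thus $W(f^\tau_t,f^\tau_s)^2\lesssim|t-s|+\tau$ and $W(f^\tau_t,\tilde f^\tau_t)^2\lesssim\tau$. Along a subsequence, both interpolants converge weakly for each $t$ to a continuous path $f_t$.

By (4.4), the set of times at which either kinetic energy exceeds $M$ has measure $O(1/M)$. Lemma 4.2(iii) therefore gives convergence in $H^2$ in measure, and for almost every $t$ along a further subsequence.

We may assume that $\sqrt{f^\tau}v^\tau$ converges weakly in $L^2(dx\,dt)$. Define $\sqrt f\,v$ on $\{f>0\}$ as its limit. Then A3 passes to the limit. It does so for the second interpolant too, so both produce the same $v$. Condition A1 follows from
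$$\int\chi(f^k-f^{k-1})=\tau\int\chi'v^kf^k+O(W(f^k,f^{k-1})^2).$$
By Lemma 4.2(i), $f^\tau$ is locally bounded in $L^2_tH^3_x$. After integration against a nonnegative function of $t$, the left side of A4 is lower semicontinuous, and the right side converges by Lemma 4.1(ii). A countable dense set of $\eta$ then gives A4.

Finally, A2 follows from (4.4) and lower semicontinuity once the second moments are known to converge. Put $\varphi_M(x)=M^2\varphi(x/M)$. Convexity and A3 give
$$\int\varphi_M(f^k-f^{k-1})\le\tau\int\varphi_M'v^kf^k\le\tau Q_{\varphi_M'}(f^k)\lesssim\tau\|f^k\|^2_{H^2(|x|>M)}.$$
Summing over $k$ and letting $\tau\to0$ and then $M\to\infty$ proves uniform integrability. Q.E.D.

*Proof of Theorem 1* We have $\sum_k W(f^k,f^{k-1})^2<\infty$. By Lemma 4.2(iii), a subsequence converges to a density $f$ as described there, and $L(f^k)\downarrow L(f)$. Passing to the limit in the minimality of $f^k$ shows that $f$ minimizes $L(\cdot)+W^2(\cdot,f)/(2\tau)$.

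Let $K$ be the interior of the convex hull of the support of $f$. Since $f$ has mean zero, (4.2) gives $S>0$ on $K$. Thus $f$ vanishes on no subinterval of $K$. Suppose that a density $\tilde f\in H^2$ equals $f$ outside a compact subset of $K$. The quantile function of $f+\epsilon(\tilde f-f)$ differs from that of $f$ by $o(1)$ uniformly and by $O(\epsilon)$ in $L^1$. The penalty is therefore $o(\epsilon)$. It follows that, for some constant $c$, the distribution
$$\nu=f^{(4)}+x^2/2-c$$
is nonnegative on $K$ and zero on $\{f>0\}$.

Suppose that $K$ has a finite right endpoint $z$, necessarily positive. If $z^2/2<c$, then $f''$ is strictly convex just left of $z$, so $f>0$ there. On that component of $\{f>0\}$ we have $f^{(5)}=-x$. Since $f\in C^2$,
$$f=(z-x)^3(x-z_1)^2(x-z_2)/720,\qquad z_2\le z_1<z.$$
This gives $f^{(4)}(z-)<0$, contradicting $\nu=0$. Hence $\nu\ge0$ to the right of $z$.

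Near $z$ in $K$, the function $f''$ is convex up to a quadratic, and $f''(z)=0$. Nonnegativity of $f$ forces $f'''(z-)\le0$, so the atom of $\nu$ at $z$ is nonnegative. The left endpoint is treated in the same way. Thus $\nu\ge0$ on the whole line, and convexity gives $L(f_*)-L(f)\ge\int f_*\,d\nu\ge0$. Now apply (2.1). Q.E.D.

We next construct smooth comparison solutions. Put $b(y)=1-y^2$. The *droplet* with parameters $(\lambda,w)$ is the function $p$ defined by
$$p(\lambda\{y+w(y)\})=\frac{\lambda^6b(y)^3}{720\{1+w'(y)\}},\qquad|y|\le1,\tag{4.5}$$
and equal to zero outside the resulting interval $[a_-,a_+]$. Its mass is $(\lambda/a)^7$, and $f_*$ has parameters $(a,0)$.

Regard $w$ as a function of the height $y$ on the sphere $S^8$, and let $\|w\|_j$ be its $H^j(S^8)$ norm. The *size* of the droplet is $|\lambda-a|+\|w\|_{50}$.

**LEMMA 4.3** *A droplet of sufficiently small size $\delta$ at time $s$ extends to a family $p_t$, $t\ge s$, with $\lambda$ fixed, such that*
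$$\partial_tp+(pu)'=0,\qquad u=-p^{(5)}-x\ \text{ on }[a_-,a_+],\qquad\dot a_\pm=u(a_\pm).$$
*Moreover $\|w_t\|_{50}+\|\partial_tw_t\|_{44}\lesssim\delta e^{-(t-s)/2}$, and two such families satisfy $\|w_t-\tilde w_t\|_{50}\lesssim\|w_s-\tilde w_s\|_{50}$.*

*Proof* It suffices to solve
$$\partial_tw=-y-w-\frac1{720}\Big(\frac{\partial_y}{1+w'}\Big)^5\frac{b^3}{1+w'}=:-\mathcal Aw+\mathcal N(w),$$
where $\mathcal Aw=-(b^3w)^{(6)}/720$ is the linearization at 0. The operator $\mathcal A$ is symmetric in $L^2(b^3dy)$ and preserves the degree of polynomials. Its eigenfunctions are thus the zonal harmonics of $S^8$, with eigenvalues $\binom{n+6}6\ge1$. Consequently $\|w\|_j\asymp\|\mathcal A^{j/6}w\|_0$.

The operator $\partial_y$ loses two derivatives in these norms. Indeed, near a pole it is a smooth multiple of $r^{-1}\partial_r$, and radial functions on $\mathbb R^8$ satisfy
$$r^{-1}\partial_rw(\xi)=\int_0^1(\Delta w)(\theta\xi)\,\theta^7d\theta.$$
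So $\|w\|_j$ controls the $C^i[-1,1]$ norm when $j>2i+4$. Also, $b\partial_y^2=\Delta_{S^8}+8y\partial_y$ loses two derivatives. By composing these operators, we see that
$$Dw=(w,\,w',\,w'',\,w''',\,bw^{(4)},\,b^2w^{(5)},\,b^3w^{(6)})$$
loses at most six.

The fifth derivative in the equation is a sum of terms
$$(b^3)^{(i)}(1+w')^{-n}\prod_l w^{(j_l)},\qquad j_l\ge2,\quad\sum_l(j_l-1)=5-i.$$
Here $\sum_l(j_l-3)_+\le(3-i)_+$, and $b^{(3-i)_+}$ divides $(b^3)^{(i)}$. Hence $\mathcal N(w)$ is a smooth function of $(y,Dw)$ that vanishes to second order at $Dw=0$. For $w,\tilde w$ small in $\|\cdot\|_{50}$, Moser's product and composition estimates give
$$\|\mathcal N(w)-\mathcal N(\tilde w)\|_{47}\lesssim(\|w\|_{50}+\|\tilde w\|_{50})\|w-\tilde w\|_{53}+(\|w\|_{53}+\|\tilde w\|_{53})\|w-\tilde w\|_{50}.$$
Take $s=0$. For $\partial_tw+\mathcal Aw=F$, the energy estimate is
$$\sup_te^t\|w\|_{50}^2+\int e^t\|w\|_{53}^2\,dt\lesssim\|w_0\|_{50}^2+\int e^t\|F\|_{47}^2\,dt.$$
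The contraction principle in the norm on the left gives the solution and the Lipschitz estimate. The equation gives the bound on $\partial_tw$. Q.E.D.

Extend $w$ by a fixed bounded extension operator to a function supported in $|y|\le5/4$. Formula (4.5) then defines an extension $\bar p$ of $p|_{[a_-,a_+]}$ to the line. It equals $(\lambda^2-x^2)^3/720$ for $|x|\ge3a/2$. The difference from this polynomial in $C^{13}$, and $\partial_t\bar p$ in $C^4$, are $O(\delta e^{-(t-s)/2})$.

For $0\le\alpha\le1$, put
$$\psi=\bar p^{(4)}+x^2/2+\alpha\varphi,\qquad u=-\psi',\qquad\omega=x^2/2-\psi,\qquad A_\pm=|\bar p'''(a_\pm)|\asymp1.$$
This $u$ agrees with the earlier one on $[a_-,a_+]$. On the complement $O$ of that interval, $\omega\asymp1+(1-\alpha)x^2$ and $(\omega')^2\lesssim\omega$. Define the discrepancy
$$\begin{aligned}H_\alpha(f|p)&=L(f)-L(p)-\int\psi(f-p)\\&=\tfrac12R(f''-p'')+\sum_\pm A_\pm f(a_\pm)+\int_O\omega f.\end{aligned}\tag{4.6}$$
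The second form follows by integration by parts. When $L(f)\lesssim1$, it gives
$$\|f-p\|_{H^2}^2+\int_Of\lesssim H_\alpha,\qquad\int_Of(v+x)^2\lesssim H_\alpha+\int f(v-u)^2,\tag{4.7}$$
where the second bound uses $u+x=\omega'$. The choice $\alpha=1$ charges distant mass no more than nearby mass.

**LEMMA 4.4** *Consider a descent path and a time $s$ allowed in A2, with $L(f_s)\le L(f_*)+1$. Let $p_t$ be as in Lemma 4.3 with $\delta$ small, and let $\dot\alpha=-\alpha(1-\alpha)$. Put $H(t)=H_{\alpha(t)}(f_t|p_t)$ and $I(t)=\int f(v-u)^2$. Then*
$$H(t)+\int_s^tI\le H(s)+C\int_s^t\{e^{-(r-s)/2}H+\alpha\|f\|^2_{H^2(|x|>2a)}\}\,dr.\tag{4.8}$$
*If $H_1(f_s|p_s)\le h$ with $h>0$ small, and $\alpha(s)=1-h$, then*
$$\sup_{t\ge s}H(t)+\int_s^\infty I\lesssim h.\tag{4.9}$$

Taking $\alpha=0$ and $s=0$ shows that every descent path starting at a small droplet of mass one coincides with $p_t$.

*Proof* Inequalities for $\dot H$ below are understood after integration from $s$. Put $\zeta=f-p$. We use A2, A1 tested with $\psi$, and the identity $\frac d{dt}\{L(p)-\int\psi p\}=-\int p\,\partial_t\psi$. They give
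$$\dot H\le-\int fv^2+\int fuv-\int\zeta\,\partial_t\psi.$$
By A3 with $\eta=u$, the right side equals
$$-I-Q_u(f)+\int fu(u+x)-\int\zeta\,\partial_t\psi.$$
Expand $Q_u(f)=Q_u(p)+2Q_u(p,\zeta)+Q_u(\zeta)$, and note that $Q_u(p)=\int pu(u+x)$. For a fixed smooth $\zeta$,
$$2Q_u(p,\zeta)=\int p''(u\zeta)'''+\int\zeta''(up)'''=\int p''(u\zeta)'''-\frac d{dt}\int p''\zeta''.$$
Apply to both terms the identity
$$\int p''\chi''=\sum_\pm A_\pm\chi(a_\pm)+\int_{a_-}^{a_+}p^{(4)}\chi.$$
Since $\dot a_\pm=u(a_\pm)$, the terms in $\zeta'(a_\pm)$ and $p^{(4)}(a_\pm)$ cancel. This leaves
$$2Q_u(p,\zeta)=\sum_\pm(A_\pm u'(a_\pm)-\dot A_\pm)\zeta(a_\pm)+\int_{a_-}^{a_+}\{u(u+x)-\partial_t\psi\}\zeta,$$
which extends to $\zeta\in H^2$. Therefore
$$\dot H\le-I-Q_u(\zeta)+\sum_\pm(\dot A_\pm-A_\pm u'(a_\pm))f(a_\pm)+\int_O(\partial_t\omega+u\omega')f.$$
On $|x|\le2a$, all coefficients after $-I$ are $O(e^{-(t-s)/2})$. On $|x|>2a$ we have $u=-\alpha\varphi'$, and
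$$\partial_t\omega+u\omega'=\alpha(1-\alpha)\varphi-\alpha\varphi'(x-\alpha\varphi')\le\alpha(1-\alpha)(\varphi-x\varphi')\le0.$$
With (4.6) and (4.7), this proves (4.8).

The last term of the integrand in (4.8), including the factor $C$, is at most $I/2+C'\alpha H^{31/28}$. This follows from (4.7) when $I$ exceeds a large multiple of $H$, and from Lemma 4.2(ii) otherwise. Now $H(s)\lesssim h$ and $\int_s^\infty\alpha=\log(1/h)$. Since $h^{3/28}\log(1/h)\to0$, Gronwall's inequality and a continuation argument give (4.9). Q.E.D.

The next lemma shows that a density close to $f_*$ with small dissipation almost touches zero near $-a$. Its mirror image holds near $a$.

**LEMMA 4.5** *Let $(f,v)$ be admissible. Suppose that $\|f-f_*\|_{H^2}\le\varepsilon$, that $|u|\le\varepsilon$ on $[-2a,2a]$, and that $\int f(v-u)^2\le\iota$ with $0<\iota\le\varepsilon$. For small $\varepsilon$, there are $z$ and $\kappa\ge0$ such that*
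$$f(z+y)\asymp\kappa y^2+y^3\quad(C_1\iota\le y\le a),\qquad|f'''|\lesssim1\ \text{ on }[z,0].\tag{4.10}$$
*The constants are absolute, and $z\to-a$ and $\kappa\to0$ uniformly as $\varepsilon\to0$.*

*Proof* On $\{f>0\}$ we have $f^{(5)}=-x-u+q$, where $\int fq^2\le\iota$. Hence $f\to f_*$ in $C^4$ on compact subsets of $(-a,a)$ as $\varepsilon\to0$.

Put $A=f_*'''(-a+)=a^3/15$, and fix $x_0>-a$ close to $-a$. Let $(z_0,x_0]$ be the maximal interval on which $f>\iota^6$ and $|f'''-A|<A/2$. Interior convergence gives $\limsup z_0\le-a$. Since $f''\to0$ in $L^2(-\infty,-a)$, we also have $\liminf z_0\ge-a$. It suffices to prove (4.10) for $z+y\le x_0$.

*Case 1: $f(z_0)=\iota^6$.* Nonnegativity at $z_0\pm\iota^4$ and the $L^2$ bound on $f''$ give $|f'(z_0)|\lesssim\iota^2$. Nonnegativity at $z_0+\iota$ then gives $f''(z_0)\ge-C\iota$. Taylor's formula yields (4.10) with $z=z_0$, $\kappa=f''(z_0)_+$ and $C_1$ large.

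*Case 2: $|f'''(z_0)-A|=A/2$.* We have
$$f'''(z_0)=f'''(x_0)-(x_0-z_0)f^{(4)}(x_0)+\int_{z_0}^{x_0}(x-z_0)f^{(5)}.$$
If $x_0$ is close enough to $-a$, this implies $\int_{z_0}^{x_0}(x-z_0)|q|\ge A/4$. By the Cauchy–Schwarz inequality,
$$\int_{z_0}^{x_0}\frac{(x-z_0)^2}{f}\gtrsim\frac1\iota.\tag{4.11}$$
Let $z$ minimize $f(x)/(x-z_0)$ on $(z_0,x_0]$, let $\gamma\ge\iota^6$ be the minimum, and put $d=z-z_0$. Uniform convergence to $f_*$ shows that $\gamma\to0$ and $z\to-a$, so $z$ is an interior point. Hermite interpolation at $z_0,z,z$ gives, for $x\in[z_0,x_0]$ and some $\xi$ in that interval,
$$f(x)=\gamma(x-z_0)+f(z_0)\frac{(x-z)^2}{d^2}+\frac{f'''(\xi)}6(x-z_0)(x-z)^2.$$
Thus the left side of (4.11) is at most a constant times
$$\int_0^1\frac{r\,dr}{\gamma+(r-d)^2}\lesssim\log\frac1\gamma+\frac d{\sqrt\gamma}.$$
Since $\log(1/\gamma)=o(1/\iota)$, we obtain $\gamma\lesssim\iota^2d^2$. For $x=z+y$ with $y\ge\iota$, the first term of the interpolation formula is therefore at most a constant times the third. This gives (4.10) with $\kappa=d+f(z_0)/d^2$.

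In both cases, fixing $y$ and letting $\varepsilon\to0$ gives $\limsup\kappa\lesssim y$. Hence $\kappa\to0$. Q.E.D.

Put $x_-=z+C_1\iota$ and let $m_-$ be the mass to the left of $x_-$. Define $x_+$ and $m_+$ symmetrically.

For the next two lemmas, assume that $L(f_t)\to L(f_*)$ and that we are in the setting of (4.9). The notation $o(\cdot)$ refers, uniformly, to the limit
$$h+\delta+L(f_s)-L(f_*)\to0.$$
Fix $\theta=10^{-4}$. By (4.9), there is a regular time $s'\in(s,s+Ch^\theta)$ with $I(s')\le h^{1-\theta}$. At this time we apply Lemma 4.5 with $\iota=h^{1-\theta}$.

**LEMMA 4.6** *At time $s'$, $m_\pm=o(h)$.*

*Proof* We treat $m=m_-$. The idea is that the outer mass must eventually disappear, but can change by only $o(h)$.

Let $\Phi_t$ be the flow from time $s$ of $-\bar p^{(5)}-x$. This field is supported in $[-3a/2,3a/2]$ and equals $u$ on $[-2a,2a]$. Its derivative decays exponentially, so $\Phi_t'\asymp1$. Let $\pi$ be smooth and nondecreasing, equal to the identity on $[-3a/2,3a/2]$, and constant on each side of $[-2a,2a]$. Put $Y_t=\pi\circ\Phi_t^{-1}\circ X_t$, where $X_t$ is the quantile function of $f_t$.

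By A1, $f_t$ is the marginal law of a random solution of $\dot x=v_t(x)$ (AGS, Theorem 8.2.1). Differentiating $\pi(\Phi_t^{-1}(x(t)))$ along these solutions gives
$$\|Y_{t_2}-Y_{t_1}\|_{L^2(0,1)}\lesssim\int_{t_1}^{t_2}\sqrt I.\tag{4.12}$$

Consider two times at which Lemma 4.5 applies, with quantities indexed by $i=1,2$. Put $e_i=(\kappa_i+\iota_i)\iota_i^3$. We claim that
$$|m_1-m_2|\lesssim\|Y_1-Y_2\|_{L^2}^{6/5}+e_1+e_2.\tag{4.13}$$
By (4.10), a small mass $r\ge e_i$ to the right of $x_-$ reaches the point $z+y$ with $\kappa_iy^3+y^4\asymp r$. Consequently
$$Y_i'(m_i+r)\asymp1/B_i(r),\qquad B_i(r)=\kappa_i^{1/3}r^{2/3}+r^{3/4}.$$

Suppose that $\Delta=m_2-m_1\ge K(e_1+e_2)$, where $K$ is a large constant. Consider the windows $[m_2+r,m_2+2r]$ with $r=\Delta$ and $r=\Delta/K$. On both, $Y_1'\asymp1/B_1(\Delta)$ and $Y_2'\asymp1/B_2(r)$, with constants independent of $K$. But $B_2(\Delta/K)\le K^{-2/3}B_2(\Delta)$. So on one of the windows, either $Y_2'\ge2Y_1'$ throughout or $Y_1'\ge2Y_2'$ throughout.

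On that window, $Y_1'-Y_2'$ has constant sign and modulus at least $Y_2'/2\gtrsim r^{-2/3}$. Hence $\|Y_1-Y_2\|_{L^2}^2\gtrsim r^{5/3}$, which proves (4.13).

Fix a small $\beta>0$, and put $\tilde I=I+he^{-(t-s')}$. Starting from $s'$, choose consecutive intervals $J_1,J_2,\ldots$ of positive length such that
$$|J_i|^3=\beta d_i^2,\qquad d_i=\int_{J_i}\tilde I.$$
They exist by the intermediate value theorem. Put $\iota_i=d_i/|J_i|$, so that $|J_i|=\beta\iota_i^2$ and $d_i=\beta\iota_i^3$. Since $\tilde I$ is locally bounded below, the intervals exhaust $[s',\infty)$. By (4.9), $\sum d_i\lesssim h$. Thus $\sup_i\iota_i=o(1)$ for fixed $\beta$, and $\iota_i\to0$ as $i\to\infty$.

Choose a regular time $t_i\in J_i$ with $I(t_i)\le\iota_i$, and apply Lemma 4.5 there. Then
$$\Big(\int_{J_i}\sqrt I\Big)^{6/5}\le(\beta\iota_i^{5/2})^{6/5}=\beta^{1/5}d_i,\qquad e_i=o(1)\,d_i/\beta.$$
As $i\to\infty$, we have $f_{t_i}\to f_*$ in $H^2$ by (2.1), and $u\to0$ on $[-2a,2a]$. Hence $m(t_i)\to0$. Summing (4.13) along $s',t_1,t_2,\ldots$ and using (4.12), we obtain
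$$m(s')\lesssim h^{3(1-\theta)}+\{\beta^{1/5}+o(1)/\beta\}h.$$
Since $\beta$ is arbitrary, the lemma follows. Q.E.D.

**LEMMA 4.7** *There is a droplet $\tilde p$ whose parameters satisfy $|\tilde\lambda-\lambda|+\|\tilde w-w_{s'}\|_{50}\lesssim h^{1/4}$, and for which $H_1(f_{s'}|\tilde p)=o(h)$.*

*Proof* Everything is evaluated at time $s'$. Put $\iota=h^{1-\theta}$, $\rho=h^{3\theta}$, $J=[x_-,x_+]$ and $\zeta=f-\bar p$.

*Step 1: estimates on $J$.* Here $\zeta^{(5)}=u-v$. Let $D(x)$ be the distance to the ends of $J$. By (4.10), $f\gtrsim D^3$, so $\int_JD^4(\zeta^{(5)})^2\lesssim\iota$. On $[-a/2,a/2]$, (4.7) and this bound give $\|\zeta\|^2_{H^5}\lesssim\iota$. Two applications of Hardy's inequality now give
$$\|\zeta\|_{H^3(J)}\lesssim\sqrt\iota.\tag{4.14}$$
In particular, $f''$ is bounded on $J$. By (4.10), $f\lesssim\iota^2$ on $[x_-,x_-+\iota]$. Hence, at $x_-$,
$$f\lesssim\iota^2,\qquad|f'|\lesssim\iota,\qquad|f'''|\lesssim1,\qquad|f^{(4)}|\lesssim1+\Big(\iota\int_{x_-}^0\frac1f\Big)^{1/2}\lesssim\iota^{-1/2}.$$
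By (4.2), (4.7) and Lemma 4.6, $|S|\lesssim\sqrt{h\iota}\le\iota$ on $(-\infty,x_-]$. The pointwise formula for $S$ then gives $|f''(x_-)|\lesssim\sqrt\iota$, and (4.14) gives $|\bar p''(x_-)|\lesssim\sqrt\iota$. Since $\bar p''$ has a nondegenerate zero at $a_-$, it follows that $|x_--a_-|\lesssim\sqrt\iota$. The same estimates hold at $x_+$.

*Step 2: roughness outside $J$.* Let $\chi\ge0$ be a cutoff at scale $\rho$, equal to 1 on $[x_--\rho,\infty)$ and to 0 left of $x_--2\rho$. Multiply $S$ by $\chi$ and integrate over $(-\infty,x_-)$.

The boundary term is $(ff'''-2f'f'')(x_-)=O(\iota^{3/2})$. The derivatives of $\chi$ are supported in $O$, where $\|f\|_{H^1}^2\lesssim h^{7/5}$ by (4.1) and (4.7). Therefore
$$\int_{x_--\rho}^{x_-}(f'')^2\lesssim\rho\iota+\iota^{3/2}+\rho^{-4}h^{7/5}=o(h).$$
By Lemma 4.2(ii) with radius $\rho/2$, the integral left of $x_--\rho$ is $O(\rho^{-5}\iota^{31/28})=o(h)$. With the mirror argument, we obtain
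$$\int_{J^c}(f'')^2=o(h).\tag{4.15}$$

*Step 3: smoothing.* Extend $\zeta|_J$ boundedly to $H^3(\mathbb R)$, and mollify it at scale $\rho$ with an even kernel to get $\zeta_\rho$. Then $\|\zeta-\zeta_\rho\|_{H^2(J)}\lesssim\rho\sqrt\iota$. By Step 1, for $i=0,1,2$ the $i$th derivative of $\bar p+\zeta_\rho$ at $x_\pm$ is $O(\sqrt\iota\,\rho^{2-i})$.

Subtract from $\bar p+\zeta_\rho$ its quadratic Taylor polynomials at $x_\pm$, cut off at scale $\rho$. The result $\hat p$ has triple zeros at $x_\pm$ and satisfies
$$\|f-\hat p\|^2_{H^2(J)}\lesssim\rho\iota=o(h),\qquad\|\hat p-\bar p\|_{C^{12}(J)}\lesssim\sqrt\iota\,\rho^{-12}.$$
Set $\hat p=0$ outside $J$.

Map $J$ and $[a_-,a_+]$ affinely onto $[-1,1]$. Then $\hat p$ and $p$ become $b^3$ times positive functions that differ by $O(\sqrt\iota\,\rho^{-12})$ in $C^9$. Near each endpoint, the fourth root of the mass measured from that endpoint is a $C^9$ function with nonvanishing derivative. It depends in a Lipschitz manner on the positive factor. Matching masses and inverting these functions represents $\hat p$ in the form (4.5), with
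$$|\hat\lambda-\lambda|+\|\hat w-w\|_{C^6}\lesssim\sqrt\iota\,\rho^{-12}.$$

Now extend $\hat w-w$, mollify it at scale $\rho^{13}$, and add $w$ to obtain $\tilde w$. Then
$$\|\tilde w-\hat w\|_{C^5}\lesssim\rho\sqrt\iota,\qquad\|\tilde w-w\|_{50}\lesssim\|\tilde w-w\|_{C^{50}}\lesssim\sqrt\iota\,\rho^{-650}\le h^{1/4}.$$
Let $\tilde p$ have parameters $(\hat\lambda,\tilde w)$.

*Step 4: the new discrepancy.* The functions $\tilde p''$ and $\hat p''$ are Lipschitz on the line, and (4.5) shows that they differ uniformly by $O(\rho\sqrt\iota)$. With (4.15), this gives $R(f''-\tilde p'')=o(h)$.

The endpoints of $\tilde p$ lie within $O(\rho\sqrt\iota)$ of $x_\pm$. Taylor's formula, Step 1 and (4.15) give $f\lesssim\iota^{5/4}=o(h)$ within that distance of $x_\pm$. By Lemma 4.6, the mass of $f$ outside the support of $\tilde p$ is therefore $o(h)$. Since $\omega$ is bounded when $\alpha=1$, every term in the second form of (4.6) is $o(h)$. Q.E.D.

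**LEMMA 4.8** *If a descent path has compact support at some time $T$, then $f_0$ has compact support.*

*Proof* Constants may depend on $T$ and $L(f_0)$. Let $\chi(y)=cy^6(1-y)^6$ on $[0,1]$, with integral one, and let $\chi=0$ elsewhere. For $f\in H^2$,
$$\tfrac52\int(f'')^2\chi-\tfrac52\int(f')^2\chi''+\tfrac12\int f^2\chi^{(4)}\ge-C\Big(\int_0^1|f|\Big)^2.\tag{4.16}$$
To see this, divide $(0,1)$ into intervals whose length $r$ is comparable to their distance from $\{0,1\}$. On each, use the interpolation inequality
$$r^4\int(f')^2+r^2\int f^2\le\epsilon r^6\int(f'')^2+C_\epsilon r\Big(\int|f|\Big)^2,$$
and sum.

For $0<d\le1$, let $Z$ vanish left of $M$ and satisfy $Z''(x)=d^{-1}\chi((x-M)/d)$. Then $(x-M-d)_+\le Z(x)\le(x-M)_+$. By A1, A3 and the rescaled form of (4.16),
$$\frac d{dt}\int Z(e^tx)f_t=Q_{\partial_x\{Z(e^tx)\}}(f_t)\ge-Cd^{-6}\Big(\int_{e^tx\ge M}f_t\Big)^2.$$
For large $M$, the integral $\int Z(e^Tx)f_T$ is zero. Put $V(M)=\sup_{t\le T}\int(e^tx-M)_+f_t$. Integrating backward from $T$ and using Markov's inequality gives
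$$V(M+d)\le Cd^{-8}V(M-d)^2.$$
The second moments are bounded, so $V(M)\to0$ as $M\to\infty$. Start at a large $M$ and iterate with $d=2^{-j}$. The successive values satisfy $V_{j+1}\le C2^{8j}V_j^2$ with $V_0$ small, and hence tend to zero. Thus $V(M+4)=0$. The left tail is treated in the same way. Q.E.D.

*Proof of Theorem 3* Fix a small $h_0>0$. Choose a regular time $s_0$ with $L(f_{s_0})-L(f_*)\le h_0$, and let $p^0\equiv f_*$. By (2.1) and (4.6), $H_1(f_{s_0}|p^0)\le h_0$. Put $h_j=2^{-j}h_0$.

Lemma 4.7 produces, inductively, regular times $s_j$ and droplet solutions $p^j$ started at $s_j$, such that
$$H_1(f_{s_j}|p^j_{s_j})\le h_j,\qquad0<s_{j+1}-s_j\lesssim h_j^\theta.$$
Indeed, the Lipschitz estimate of Lemma 4.3 shows that the parameters of $p^{j+1}$ and $p^j$ differ by $O(h_j^{1/4})$ at all times after $s_{j+1}$. The size of $p^j$ is therefore at most $C\sum_{i<j}h_i^{1/4}\lesssim h_0^{1/4}$. So the smallness hypotheses hold at every stage if $h_0$ is small enough.

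The times $s_j$ increase to a finite limit $T$. The parameters of $p^j_T$ form a Cauchy sequence, whose limit is a small droplet. Let $p$ be the solution started from it at time $T$. By (4.7) and (4.9),
$$\|f_t-p_t^j\|^2_{H^2}\lesssim h_j\qquad(t\ge T).$$
Hence $f_t=p_t$ for $t\ge T$. This droplet has mass one, so $\lambda=a$, and Lemma 4.3 gives the exponential convergence. Since $f_T$ has compact support, so does $f_0$, by Lemma 4.8. Q.E.D.

*Proof of Theorem 2* By A2, $L(f_t)$ is bounded, which gives compactness in $L^1$. Along regular times it decreases to a limit $L_\infty$. If $L_\infty=L(f_*)$, then A2 gives $L(f_t)\to L(f_*)$ along all times, contrary to Theorem 3. Thus $L_\infty>L(f_*)$.

Let $t_n\to\infty$. Since $\int_0^\infty\!\int fv^2<\infty$, there are regular times $s_n\in[t_n-1,t_n]$ at which $\int fv^2\to0$, and $W(f_{s_n},f_{t_n})\to0$. By Lemma 4.2(iii), along a subsequence $f_{s_n}$ converges in $H^2$ and $W$ to a density $f$ with
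$$L(f)=L_\infty=\tfrac74R(f''),\qquad\sigma(f)^2=\tfrac52R(f'').$$
Then $f_{t_n}\to f$ in $W$ and in $L^1$, and $f\ne f_*$. The same two identities hold for $f_*$, with $L(f_*)$ in place of $L_\infty$. By lower semicontinuity,
$$\liminf G(f_{t_n})\ge G(f)=G(f_*)\{L_\infty/L(f_*)\}^{7/10}>G(f_*).$$
Since $(t_n)$ was arbitrary, both inequalities of the theorem follow.

Finally, suppose that $\{f>0\}$ were an interval. There $f^{(5)}=-x$, so $f$ is a polynomial and the interval is bounded. Since $f\in C^2$, both endpoints are triple zeros. The equation forces the interval to be symmetric about zero, and unit mass then gives $f=f_*$, a contradiction. Hence $\{f>0\}$ is disconnected. Q.E.D.
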